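# Normalizing Constants of the Stochastic Block Model for Every Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Normalized Maximum Likelihood (NML) and the Normalized Maximum Complete Likelihood (NMCL) of the stochastic block model are normalized by sums over all networks, which have been regarded as intractable. In this paper, we determine both constants up to a factor $1+o(1)$, uniformly over all numbers of communities $1\le k\le n$. We prove that their ratio is asymptotic to $k!$ and that both are given by one formula, computable in $O(n^2\log n)$ operations. This determines the minimax regret of the model up to an additive $o(1)$. The classical Fisher information approximation breaks down when $k$ reaches the order $n^{1/3}$. For all $k\ge n$, and for the class of all graphons, the minimax regret is $\binom n2\log 2-n\log n+o(1)$. As applications, we find the worst-case cost of using the Decomposed NML, and we show that the unpenalized NML estimator selects $n$ communities in a uniformly random network.

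## 1 Introduction

The Stochastic Block Model (SBM) of Holland et al. (1983) is the standard model for networks whose vertices fall into latent groups. The minimum description length principle chooses the number of groups by dividing the maximum likelihood by its sum over all possible data. The logarithm of this sum is the minimax regret of the model (Shtarkov, 1987), and it measures the complexity of the model without reference to a prior.

For regular models of fixed dimension, Rissanen (1996) expressed the minimax regret up to $o(1)$ through the Fisher information. The multinomial model is understood much more fully. Szpankowski (1998) gave an asymptotic expansion, Kontkanen and Myllymäki (2007) gave a linear-time algorithm, and Orlitsky and Santhanam (2004) and Szpankowski and Weinberger (2012) treated alphabets that grow with the sample size.

Models with latent labels are not regular, and the usual remedy is to normalize the complete likelihood instead. Sakai and Yamanishi (2013) derived asymptotic expansions of this kind for relational models. Yamanishi et al. (2019) introduced the Decomposed NML (DNML), which normalizes the labels and the data separately.

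For the SBM, Cerqueira and Baptistão (2026) studied penalized estimators based on the NML, the NMCL and the DNML. Following Cerqueira and Leonardi (2020), they bounded the logarithms of the normalizing constants between $0$ and $\frac{k(k+2)-1}{2}\log n+d_k$, where $d_k$ depends only on $k$. They considered the NML and NMCL constants intractable and implemented only the DNML. Cerqueira et al. (2026) bounded the same two constants by $C^{k^2}\sqrt k\,n^{k(k+2)-1}$. The estimators in these two works search over all $1\le k\le n$. Reittu et al. (2017) considered a different constant, in which the partition is a parameter.

In this work, we ask how much the normalizing constant changes when the labels are summed out. Renaming the communities suggests a factor $k!$. For fixed $k$, this guess is supported by Bickel et al. (2013), who compared the marginal and complete likelihoods under a given SBM. We prove that $k!$ is the asymptotic answer uniformly up to $k=n$, where each community is a single vertex. We then evaluate both constants over this whole range. To our knowledge, neither constant was previously known to this accuracy for growing $k$.

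The paper is organized as follows. Section 2 fixes the notation and Section 3 states the main results. Section 4 concerns computation, Section 5 gives two applications to model selection, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model

Let $\mathbf a$ be the adjacency matrix of a simple graph on $[n]=\{1,\dots,n\}$, $n\ge2$, and let $\mathbf z\in[k]^n$ be a community assignment. Write $n_a$ for the size of community $a$, and set $n_{ab}=n_an_b$ for $a\ne b$ and $n_{aa}=\binom{n_a}2$. Let $o_{ab}$ be the number of edges between communities $a$ and $b$. For a probability vector $\boldsymbol\pi$ and a symmetric matrix $P\in[0,1]^{k\times k}$, the SBM is given by

$$\mathbb P_{\boldsymbol\pi,P}(\mathbf a,\mathbf z)=\prod_a\pi_a^{n_a}\prod_{a\le b}P_{ab}^{o_{ab}}(1-P_{ab})^{n_{ab}-o_{ab}},\qquad \mathbb P_{\boldsymbol\pi,P}(\mathbf a)=\sum_{\mathbf z}\mathbb P_{\boldsymbol\pi,P}(\mathbf a,\mathbf z).$$

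The maximum complete likelihood $L(\mathbf a,\mathbf z)$ is obtained at $\hat\pi_a=n_a/n$ and $\hat P_{ab}=o_{ab}/n_{ab}$, with the conventions $0/0=0$ and $0^0=1$. It depends on $\mathbf z$ only through the induced partition. The two normalizing constants are

$$\mathcal C_{\rm NML}(n,k)=\sum_{\mathbf a}\sup_{\boldsymbol\pi,P}\mathbb P_{\boldsymbol\pi,P}(\mathbf a),\qquad \mathcal C_{\rm NMCL}(n,k)=\sum_{\mathbf a}\sum_{\mathbf z}L(\mathbf a,\mathbf z).$$

Dividing each summand by its sum gives the distributions ${\rm NML}_k(\mathbf a)$ and ${\rm NMCL}_k(\mathbf a,\mathbf z)$.

The NML constant of $m$ Bernoulli trials is

$$B(m)=\sum_{t=0}^m\binom mt\Big(\frac tm\Big)^t\Big(1-\frac tm\Big)^{m-t}=\sum_{j=0}^m\frac{m!}{(m-j)!\,m^j},\qquad B(0)=1.\tag{2.1}$$

The second equality is classical; see Szpankowski (1998). Let $\mathcal N_k$ be the set of vectors $\mathbf n=(n_1,\dots,n_k)$ of positive integers with sum $n$. Summing $L$ over all networks and all assignments with sizes $\mathbf n$ gives

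$$W(\mathbf n)=\frac{n!}{n^n}\prod_a\frac{n_a^{n_a}}{n_a!}\prod_{a\le b}B(n_{ab}).$$

Grouping assignments by the set of labels they use, we get

$$\mathcal C_{\rm NMCL}(n,k)=\sum_{j=1}^k\binom kjT(n,j),\qquad T(n,j)=\sum_{\mathbf n\in\mathcal N_j}W(\mathbf n).\tag{2.2}$$

For $k\le n$, write $n=k\ell+q$ with $0\le q<k$. Let $\mathbf n^*$ be a balanced vector, with $q$ entries equal to $\ell+1$ and the others equal to $\ell$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute. In particular, none of them depends on $k$.

## 3 Normalizing constants

Our first result compares the marginal and the complete likelihood. Let $\delta=\min\{n^{-1/5},e^{-c_0k}\}$, where $c_0>0$ is a small absolute constant.

**Theorem 3.1.** *For all $1\le k\le n$,*

$$\log\mathcal C_{\rm NML}(n,k)=\log\mathcal C_{\rm NMCL}(n,k)-\log k!+O(\delta).$$

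*Moreover, the total variation distance between ${\rm NML}_k$ and the network marginal of ${\rm NMCL}_k$ is $O(\delta)$.*

The main difficulty is that the parameters are chosen after seeing the network. A single parameter may therefore collect likelihood from many relabellings of one partition. Nearly symmetric networks cannot simply be discarded, since their NMCL probability can be much larger than $1/k!$. In Appendix B we control the supremum by the largest eigenvalue of a Gram matrix indexed by permutations. The matching lower bound is in Appendix C.

In (2.2), every pair of community sizes interacts. The next result shows that it suffices to let each size interact with the balanced vector. Define

$$w(s)=\frac{s^s}{s!}\,\frac{B\big(\binom s2\big)}{\sqrt{B(s^2)}}\,B(s\ell)^{k-q}B\big(s(\ell+1)\big)^q$$

and

$$\widetilde{\mathcal C}(n,k)=\frac{W(\mathbf n^*)}{w(\ell)^{k-q}\,w(\ell+1)^q}\;[x^n]\Big(\sum_{s=1}^nw(s)x^s\Big)^k,\tag{3.1}$$

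where $[x^n]$ extracts the coefficient of $x^n$.

**Theorem 3.2.** *For all $1\le k\le n$,*

$$\log\mathcal C_{\rm NMCL}(n,k)=\log\widetilde{\mathcal C}(n,k)+O\Big(\min\Big\{\frac kn,\Big(\frac{\log n}n\Big)^{1/3}\Big\}\Big).$$

*Consequently, the minimax regret of the SBM is $\log\widetilde{\mathcal C}(n,k)-\log k!+O(n^{-1/5})$.*

There are closed forms at both ends of the range. Applied to the complete-data model, the formula of Rissanen (1996) gives

$$J(n,k)=\sqrt{2\pi}\;8^{-k/2}\Big(\frac\pi2\Big)^{k(k-1)/4}\frac{\Gamma(k/2+1)^k}{\Gamma(k(k+2)/2)}\;n^{(k(k+2)-1)/2}.$$

We claim no novelty for $J$ as an approximation of $\mathcal C_{\rm NMCL}$ with $k$ fixed.

**Theorem 3.3.** *There are absolute constants $c,K>0$ such that the following hold.*

*(i) If $k\le c\sqrt n$, then*
$$\log\mathcal C_{\rm NMCL}(n,k)=\log J(n,k)+\frac13\sqrt{\frac2\pi}\,\frac{k^3}n+O\Big(\frac{k^2}n\Big).$$

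*(ii) If $(Kn^2\log n)^{1/3}\le k\le n$, then*
$$\log\mathcal C_{\rm NMCL}(n,k)=\log\Big[\binom kqW(\mathbf n^*)\Big]+O\Big(\frac1n\Big).$$

In the range of (i), the Fisher information approximation is thus accurate to a factor $1+o(1)$ if and only if $k=o(n^{1/3})$. In the range of (ii), almost all the mass lies on partitions whose sizes differ by at most one. Combining with Theorem 3.1 gives, for example,

$$\mathcal C_{\rm NML}(n,2)\sim\frac\pi{96}\,n^{7/2},\qquad \mathcal C_{\rm NML}(2k,k)\sim\frac{(2k)!}{k!\,k^{2k}}\Big(\frac{103}{32}\Big)^{\binom k2}.$$

Finally, we allow more communities than vertices. In $\mathcal C_{\rm NML}(n,\infty)$, the supremum is also taken over $k$. This is equivalent to taking it over all graphons.

**Theorem 3.4.** *For all $n\le k\le\infty$,*
$$\log\mathcal C_{\rm NML}(n,k)=\binom n2\log2-n\log n+O(e^{-cn}).$$

The constant $\mathcal C_{\rm NML}(n,\infty)$ is the sum of the inducibilities (Pippenger and Golumbic, 1975) of all unlabelled graphs on $n$ vertices. Yuster (2019) proved that almost every such graph has inducibility $(1+o(1))n!/n^n$, and Fox, Huang and Lee independently announced an exact version. Theorem 3.4 also requires control of the exceptional graphs. Its proof, in Appendix E, borrows Yuster's use of distinguishing sets, robust asymmetry and consistent vertex roles.

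## 4 Computational properties of the NML and NMCL constants

**Proposition 4.1.** *For any $1\le k\le n$, the quantity $\widetilde{\mathcal C}(n,k)$ can be computed with relative error $O(1/n)$ using $O(n^2\log n)$ arithmetic operations and square roots.*

*Proof.* Formula (3.1) uses $B(m)$ at $O(n)$ integers $m=O(n^2)$. The $j$th term of the last sum in (2.1) is obtained from the previous one in constant time, and it is at most $e^{-j(j-1)/(2m)}$. Hence $O(n\sqrt{\log n})$ terms give relative error $n^{-4}$. Every term of (3.1) is positive and contains values of $B$ with total absolute exponent $O(k^2)$, so the resulting relative error is $O(n^{-2})$. The $k$th power, truncated at degree $n$, takes $O(\log k)$ polynomial multiplications of cost $O(n^2)$ each. ∎

Up to a logarithm, this is the cost $O(n^2)$ of one evaluation of the DNML.

Using (3.1) changes the NML and NMCL criteria by $o(1)$, uniformly in $k$. This does not affect the consistency statements of Cerqueira and Baptistão (2026). Their penalties depend on an arbitrary $\epsilon>0$ through the term $\frac\epsilon2(k-1)\log n$. An order that is optimal for both $\epsilon/2$ and $2\epsilon$ is therefore optimal for $\epsilon$ by a margin of at least $\frac\epsilon4\log n$.

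## 5 Applications

The DNML divides $L(\mathbf a,\mathbf z)$ by $\mathcal C^A(\mathbf z,k)\,\mathcal C^z(n,k)$, where

$$\mathcal C^A(\mathbf z,k)=\prod_{a\le b}B(n_{ab}),\qquad \mathcal C^z(n,k)=\sum_{\mathbf z}\prod_a(n_a/n)^{n_a}.$$

Our first application measures how far it is from the minimax code for the pair $(\mathbf a,\mathbf z)$, which is the NMCL.

**Proposition 5.1.** *For all $1\le k\le n$,*
$$\max_{\mathbf a,\mathbf z}\log\frac{{\rm NMCL}_k(\mathbf a,\mathbf z)}{{\rm DNML}_k(\mathbf a,\mathbf z)}=k\log\min\Big\{\sqrt k,\frac nk\Big\}+O(k).$$

The second application shows that the penalty cannot be dropped when the search runs over all $k\le n$. Csiszár and Shields (2000) discovered the analogous failure of Bayesian Markov order estimation for the uniform source.

**Proposition 5.2.** *Let $\mathbf A$ be generated from the SBM with one community and edge probability $1/2$. With probability tending to one, the unique maximizer of ${\rm NML}_k(\mathbf A)$ over $1\le k\le n$ is $k=n$.*

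## 6 Discussion

We have determined the minimax regret of the SBM up to $o(1)$ for every number of communities, and shown that the NML and NMCL constants can be approximated at nearly the cost of the DNML. These results concern the denominators of the criteria. Maximizing the likelihood in the numerators remains a separate problem.

The error terms are asymptotic, and we do not claim that the exponent $1/5$ is optimal. The constants are also taken over the full parameter space. If $P$ is restricted to a sparse regime, the labels need not be recoverable, and the ratio of the two constants remains to be determined.

## A Proof of auxiliary results

By adjusting constants, we may assume throughout that $n$ is large. We first study the Bernoulli model, then the community sizes, and finally the empty communities.

**Lemma A.1.** *The function $B$ has a concave extension to $[0,\infty)$, smooth on $(0,\infty)$, with the following properties. Let $\beta=\log B$, $r(x)=\beta(x)-\frac12\log(\pi x/2)$ and $\kappa=\frac23\sqrt{2/\pi}$. For $x\ge1$ and $0\le j\le4$,*

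$$c\le-x^2\beta''(x)\le C,\qquad r(x)=\kappa x^{-1/2}+O(1/x),\qquad |r^{(j)}(x)|\le Cx^{-j-1/2}.$$

*Proof.* Put $y(v)=v-\log(1+v)$, so that $1=y'+y'/v$. For a positive integer $x$, identity (2.1) and an integration by parts give

$$B(x)=\int_0^\infty e^{-u}\Big(1+\frac ux\Big)^xdu=x\int_0^\infty e^{-xy(v)}dv=1+\int_0^\infty\frac{1-e^{-xy(v)}}{v^2}\,dv.$$

The last expression equals $1$ at $x=0$, is analytic for $\Re x>0$, and has $B''<0$ on $(0,\infty)$. Hence $\beta''<0$.

The inverse of $y$ satisfies $v'(y)=1+1/v=(2y)^{-1/2}+\frac23+O(y^{1/2})$ for all $y>0$. Substituting in the middle integral gives

$$B(x)=\sqrt{\pi x/2}+\tfrac23+O(|x|^{-1/2}),\qquad|\arg x|\le\pi/4.$$

The claims follow from Cauchy's estimates for large $x$, and from continuity on the remaining compact interval. ∎

Let $\rho(x,p)=\sqrt{xp}+\sqrt{(1-x)(1-p)}$, and let ${\rm KL}$ denote the Bernoulli relative entropy. We use the standard inequalities

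$$e^{-{\rm KL}(x\|p)}\le\rho(x,p)^2\le1-(x-p)^2.\tag{A.1}$$

**Lemma A.2.** *Let $(X_1,\dots,X_m)$ follow the NML distribution of $m$ Bernoulli trials. Let $\bar X$ be their average and $\xi_i=2X_i-1$. Then:*

*(a) $\mathbb E\xi_i=0$ and $\mathbb E\xi_i\xi_j\ge1/3$ for all $i,j$;*

*(b) $\mathbb P(|\bar X-p|\le u)\le C\sqrt{u+1/m}$ for all $p\in\mathbb R$ and $u\ge0$;*

*(c) $\mathbb E\rho(\bar X,p)^M\le\min\{\sqrt{11/12},\,CM^{-1/4}\}$ for all $p\in[0,1]$ and $1\le M\le m$.*

*Proof.* The distribution is exchangeable and invariant under flipping all bits, so $\mathbb E\xi_i=0$. The probability that $m\bar X=t$ is proportional to $g(t)g(m-t)$, where $g(t)=t^t/t!$ is log-convex. It is therefore a nonincreasing function of $t(m-t)$. By Chebyshev's sum inequality, the mean of $t(m-t)$ is at most its uniform average, $m(m-1)/6$. Thus $\mathbb P(X_i\ne X_j)\le1/3$, which proves (a).

Stirling's formula and Lemma A.1 give $\mathbb P(m\bar X=t)\le C[m(1+\min\{t,m-t\})]^{-1/2}$. Summing over at most $2um+1$ values of $t$ proves (b).

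By symmetry, (A.1) and (a),

$$\mathbb E\rho(\bar X,p)=(\sqrt p+\sqrt{1-p})\,\mathbb E\sqrt{\bar X}\le\mathbb E\rho(\bar X,\tfrac12)\le\sqrt{1-{\rm Var}\,\bar X}\le\sqrt{11/12}.$$

For the other bound in (c), use $\rho(\bar X,p)^M\le e^{-M(\bar X-p)^2/2}$ and apply (b) with $u=jM^{-1/2}$, $j=1,2,\dots$ ∎

We now turn to the community sizes. We can write

$$\log W(\mathbf n)=\log\frac{n!\,e^n}{n^n}+\sum_ah(n_a)+\frac12\sum_{a,b}\beta(n_an_b),\tag{A.2}$$

where the last sum is over ordered pairs and

$$h(s)=\log\frac{s^se^{-s}}{s!}+\beta\Big(\binom s2\Big)-\frac{\beta(s^2)}2=-\frac12\log8-\frac14\log\frac\pi2+O(1/s).\tag{A.3}$$

For $\mathbf n\in\mathcal N_k$, let $n_{\min}=\min_an_a\le\ell$. Define the signed measure $\nu$ by $\int f\,d\nu=\sum_a[f(n_a)-f(n_a^*)]$. It annihilates affine functions. Subtracting from $f$ its affine interpolant at $\ell$ and $\ell+1$ shows that $\int f\,d\nu\ge0$ for convex $f$. Hence $G(u)=\int(s-u)_+\,d\nu(s)$ is nonnegative, and it vanishes for $u\le n_{\min}$. Taylor's formula gives

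$$\int f\,d\nu=\int_{n_{\min}}^\infty f''(u)G(u)\,du.\tag{A.4}$$

We measure the imbalance of $\mathbf n$ by

$$\Psi=-\int\log s\,d\nu(s)=\int u^{-2}G(u)\,du=\sum_a\psi(n_a),\qquad\psi(s)=\log\frac\ell s+(s-\ell)\log\Big(1+\frac1\ell\Big).$$

By (A.4) and Lemma A.1, for every $t\ge1$,

$$c\Psi\le-\int\beta(st)\,d\nu(s)\le C\Psi.\tag{A.5}$$

Let $j$ be the distance from a positive integer $s$ to $\{\ell,\ell+1\}$. The interpolation error formula gives $\psi(s)=j(j+1)/(2\theta^2)$ for some $\theta$ in the convex hull of $\{s,\ell,\ell+1\}$. Using also the convexity of $\psi$ when $j>\ell$, we obtain

$$\psi(s)\ge\frac1{18}\min\Big\{\frac{j^2}{\ell^2},\frac j\ell\Big\},\qquad\text{and}\qquad\psi(s)\le\frac{4j^2}{\ell^2}\quad\text{if } j\le\frac\ell2.\tag{A.6}$$

Since $\psi(s)\ge\log(\ell/s)-1$, we also have $1/n_{\min}\le e^{1+\Psi}/\ell$.

Consider three functions on $\mathcal N_k$:

$$H_1=\log\frac{W(\mathbf n^*)}{W(\mathbf n)}=-\int h\,d\nu-\frac12\sum_b\int[\beta(sn_b)+\beta(sn_b^*)]\,d\nu(s),$$

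$$H_2=-\int\log w\,d\nu=-\int h\,d\nu-\sum_b\int\beta(sn_b^*)\,d\nu(s),\qquad H_3=\frac k2\Psi.$$

Put $\mathcal Z_i=\sum_{\mathbf n}e^{-H_i}$ and $\mu_i=e^{-H_i}/\mathcal Z_i$. Then

$$T(n,k)=W(\mathbf n^*)\mathcal Z_1,\qquad\widetilde{\mathcal C}(n,k)=W(\mathbf n^*)\mathcal Z_2.\tag{A.7}$$

**Lemma A.3.** *Let $\Delta=\max\{1,\ell/\sqrt k\}$ and let $K$ be a large absolute constant. For $i=1,2,3$:*

*(a) $\log\mathcal Z_i=(k-1)\log\Delta+O(k)$, and $\mu_i(\Psi>t)\le e^{k(C-ct)}$ for $t\ge0$;*

*(b) $\mathbb E_{\mu_i}[(1+\Psi)^2/n_{\min}]\le C/\ell$;*

*(c) if $k\ge K\ell^2\log n$, then $\mathcal Z_i=\binom kq(1+O(1/n))$.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. By (A.3) and (A.5),
$$ck\Psi-Ck\le H_i\le Ck(\Psi+1).$$

(a) The first $k-1$ sizes determine the last. For fixed $\lambda>0$, (A.6) therefore gives

$$\sum_{\mathbf n}e^{-\lambda k\Psi}\le\Big(\sum_{s\ge1}e^{-\lambda k\psi(s)}\Big)^{k-1}\le(C_\lambda\Delta)^{k-1}.\tag{A.8}$$

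For a lower bound, take $n_a=n_a^*+v_a-v_{a-1}$, where $v_0=v_k=0$ and $v_1,\dots,v_{k-1}$ are integers in $[0,\Delta/2]$. There are at least $(\Delta/2)^{k-1}$ such vectors, and each has $\Psi\le1$ by (A.6). This proves the estimate of $\mathcal Z_i$. On $\{\Psi>t\}$ we have $e^{-H_i}\le e^{Ck-ckt/2}e^{-ck\Psi/2}$, so (A.8) gives the tail bound.

(b) It suffices to bound the mean of $(1+\Psi)^2e^\Psi$. For $k$ above a large constant, this follows from (a). For the remaining values of $k$, the boundedness of $h$ and $r$ gives $H_i=k\Psi/2+O(1)$. Hence $\mu_i(\mathbf n)\le Cn^{1-k}e^{-\Psi}$ by (a). In this case $\psi(s)\le C+\log(n/s)$, so the mean is at most

$$Cn^{1-k}\,n^{k-2}\sum_{s\le n}\big(1+\log(n/s)\big)^2\le C.$$

(c) Let $D$ be the sum of the distances from the $n_a$ to $\{\ell,\ell+1\}$. If $D>0$, transferring one unit from a largest entry to a smallest entry decreases $D$. Thus $\mathbf n$ is within $D$ transfers of one of the $\binom kq$ balanced vectors. It follows that $|\int h\,d\nu|\le CD$, and that at most $\binom kqk^{2j}$ vectors have $D=j$.

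By (A.6), $\Psi\ge D/(18\ell^2)$. For large $K$, (A.5) then gives $H_i\ge4D\log n$. Since $H_i=0$ when $D=0$, summing over $j$ completes the proof. ∎

**Lemma A.4.** *For $j\le k\le n$, let $u_j=\binom kjT(n,j)/j!$. Then $\sum_{j<k}u_j\le Cn^{-3/2}e^{-ck}u_k$. In particular,*

$$\mathcal C_{\rm NMCL}(n,k)=T(n,k)\big(1+O(n^{-3/2}e^{-ck})\big).\tag{A.9}$$

*Proof.* Let $2\le j\le k$. Map $\mathcal N_{j-1}$ into $\mathcal N_j$ by replacing a largest entry $s\ge\max\{2,n/j\}$ with $s'=\lceil s/2\rceil$ and appending $s''=\lfloor s/2\rfloor$. Each vector has fewer than $j$ preimages.

For $x,y\ge1$, concavity and $B(1)=2$ give
$$B(x+y)\le B(x)+B(y)-1\le\tfrac34B(x)B(y).$$
Each of the other $j-2$ entries $t$ therefore multiplies $W$ by $B(s't)B(s''t)/B(st)\ge4/3$. By Stirling's formula and Lemma A.1, the remaining factors multiply $W$ by at least $cs^{-1/2}s^2$. Hence

$$\frac{u_{j-1}}{u_j}\le j^2\,\frac{T(n,j-1)}{T(n,j)}\le Cj^3\Big(\frac jn\Big)^{3/2}\Big(\frac34\Big)^j\le Cn^{-3/2}e^{-cj}.$$

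For large $n$ all these ratios are at most $1/2$, which proves the first claim. The second follows because (2.2) reads $\mathcal C_{\rm NMCL}(n,k)=\sum_jj!\,u_j$. ∎

## B Upper bound for the NML constant

Let $\mathbb Q_k$ be the distribution ${\rm NMCL}_k$ of the pair $(\mathbf A,\mathbf Z)$, conditioned on all $k$ communities being nonempty. Under $\mathbb Q_k$, the sizes have law $\mu_1$. Given $\mathbf Z$, the blocks of $\mathbf A$ indexed by pairs $e=\{a,b\}$, $a\le b$, are independent. Block $e$ follows the NML distribution of $n_e$ Bernoulli trials.

For an assignment $\mathbf z$ that uses all $k$ labels, define

$$\Lambda(\mathbf a,\mathbf z)=\sup_P\sum_{\sigma\in S_k}\exp\Big(-\sum_en_e\,{\rm KL}(\hat P_e\|P_{\sigma e})\Big).$$

For every parameter, the $k!$ relabellings of $\mathbf z$ have total complete likelihood at most $L(\mathbf a,\mathbf z)\Lambda(\mathbf a,\mathbf z)$. This remains true if $\sum_a\pi_a\le1$.

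**Proposition B.1.** *For $1\le k\le n$, we have $\mathbb E_{\mathbb Q_k}\Lambda\le1+C\delta$.*

*Proof.* We may assume $k\ge2$. Let $\mathcal E$ be a set of pairs invariant under $S_k$, and let $M\ge1$ be an integer with $n_e\ge M$ for all $e\in\mathcal E$. With $\phi(p)=(\sqrt p,\sqrt{1-p})$, define the unit vectors

$$\mathbf v=\bigotimes_{e\in\mathcal E}\phi(P_e)^{\otimes M},\qquad\mathbf v_\sigma=\bigotimes_{e\in\mathcal E}\phi(\hat P_{\sigma^{-1}e})^{\otimes M}.$$

By (A.1), the sum defining $\Lambda$ is at most $\sum_\sigma\langle\mathbf v,\mathbf v_\sigma\rangle^2$. This is at most the largest eigenvalue of the Gram matrix of the $\mathbf v_\sigma$, which does not depend on $P$. That matrix has nonnegative entries and equal row sums, so

$$\Lambda\le\sum_{\sigma\in S_k}\prod_{e\in\mathcal E}\rho(\hat P_e,\hat P_{\sigma e})^M.\tag{B.1}$$

Condition on $\mathbf Z$, and let $\varepsilon<1$ be the bound in Lemma A.2(c). Distinct cycles of $\sigma$ on $\mathcal E$ involve independent blocks. In a cycle of length $t\ge2$, drop one factor and integrate out the variables one at a time. The cycle contributes at most $\varepsilon^{t-1}\le\varepsilon^{t/2}$ to the expectation of the product.

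As in Erdős and Rényi (1963), we group permutations by the number $j$ of labels they move. There are at most $k^j$ of them. Each moves at least $j(k-2)/2$ off-diagonal pairs, and at least $jk/2$ pairs in total.

First take $\mathcal E$ to be the off-diagonal pairs, with $M=1$. Then (B.1) gives

$$\mathbb E[\Lambda\mid\mathbf Z]\le1+\sum_{j=2}^k\big(k(11/12)^{(k-2)/8}\big)^j\le1+Ce^{-ck}.\tag{B.2}$$

Next, if $n_{\min}$ exceeds a large constant, take all pairs and $M=\binom{n_{\min}}2$. Then $\varepsilon\le Cn_{\min}^{-1/2}\le e^{-4}$, so $k\varepsilon^{k/4}\le2\sqrt\varepsilon$ and

$$\mathbb E[\Lambda\mid\mathbf Z]\le1+\sum_{j\ge2}(k\varepsilon^{k/4})^j\le1+Cn_{\min}^{-1/2}.$$

For bounded $n_{\min}$, this last bound follows from (B.2). Lemma A.3(b) now gives $\mathbb E\Lambda\le1+C\min\{e^{-ck},\ell^{-1/2}\}\le1+C\delta$. ∎

In $\mathbb P_{\boldsymbol\pi,P}(\mathbf a)$, group the assignments by the set of labels used and by the induced partition. Bound each group by $L\Lambda$, computed in the model with that number of labels. Summing over $\mathbf a$ and applying Proposition B.1 and Lemma A.4, we obtain

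$$\mathcal C_{\rm NML}(n,k)\le\sum_{j=1}^ku_j\,\mathbb E_{\mathbb Q_j}\Lambda\le(1+C\delta)\frac{T(n,k)}{k!}.\tag{B.3}$$

## C Lower bound for the NML constant

The lower bound rests on the fact that, under $\mathbb Q_k$, the network determines the partition with high probability.

**Proposition C.1.** *For $1\le k\le n$, there is a map $\Phi$ from networks to partitions of $[n]$ into $k$ classes such that $\Phi(\mathbf A)$ is the partition induced by $\mathbf Z$ with $\mathbb Q_k$-probability at least $1-C\delta$.*

*Proof.* We give a rule for deciding whether two vertices share a community. If its answers do not define a partition into $k$ classes, $\Phi$ is chosen arbitrarily.

*Many communities.* Let $\xi_{ij}=2A_{ij}-1$ and $Y_{ij}=\sum_{t\ne i,j}\xi_{it}\xi_{jt}$. By Lemma A.3(a) and (A.6), with probability at least $1-e^{-k}$ all sizes are at most $Cn/k$. Condition on such a $\mathbf Z$.

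The communities of $i$ and $j$ contribute $O(n/k)$ to $Y_{ij}$. The contributions of the other communities $b$ are independent and bounded in absolute value by $n_b$. By Lemma A.2(a), each has mean zero if $Z_i\ne Z_j$, and mean at least $n_b/3$ if $Z_i=Z_j$. Since $\sum_bn_b^2\le Cn^2/k$, Hoeffding's inequality gives

$$\mathbb Q_k\big(\mathbf 1\{Y_{ij}>n/6\}\ne\mathbf 1\{Z_i=Z_j\}\,\big|\,\mathbf Z\big)\le Ce^{-ck}.\tag{C.1}$$

A union bound over pairs proves the claim when $k\ge K'\log n$, for a large constant $K'$.

*Few communities.* For $k<K'\log n$ we classify by degrees, as in Channarond et al. (2012). Given $\mathbf Z$ and $\hat P$, the degree of a vertex in community $a$ is a sum of independent hypergeometric variables, with $n-1$ draws in total. Its mean is

$$d_a=(n_a-1)\hat P_{aa}+\sum_{b\ne a}n_b\hat P_{ab}.$$

Let $\tau=\sqrt{n\log n}$. Hoeffding's moment generating function bound also holds for sampling without replacement (Hoeffding, 1963). Hence all degrees are within $\tau$ of their means with probability at least $1-2/n$.

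Let $U$ be any function of $\mathbf Z$ and of the blocks other than $\{a,a\}$. Lemma A.2(b) gives

$$\mathbb Q_k(|d_a-U|\le4\tau\mid\mathbf Z)\le C\sqrt{\tau/n_a},\tag{C.2}$$

and this is trivial when $n_a=1$. Take $U=d_b$ for $b\ne a$, and average using Lemma A.3(b). The $d_a$ are more than $4\tau$ apart, except with probability $Ck^2\sqrt{\tau/\ell}\le Cn^{-1/5}$.

On these events, two vertices share a community exactly when their degrees differ by at most $2\tau$. Since $n^{-1/5}\le e^{-k/(5K')}$ in this range, the error probability is $O(\delta)$. ∎

*Proof of Theorem 3.1.* Let $f(\mathbf a)=L(\mathbf a,\Phi(\mathbf a))$. Each partition has $k!$ labellings, so Proposition C.1 states that

$$\sum_{\mathbf a}f(\mathbf a)\ge(1-C\delta)\,T(n,k)/k!.$$

We also have

$$\sup_{\boldsymbol\pi,P}\mathbb P_{\boldsymbol\pi,P}(\mathbf a)\ge f(\mathbf a),\qquad\sum_{\mathbf z}L(\mathbf a,\mathbf z)\ge k!\,f(\mathbf a).$$

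The first inequality, together with (B.3) and (A.9), proves the relation between the constants. The two inequalities then show that ${\rm NML}_k$ and the marginal of ${\rm NMCL}_k$ both dominate the measure $(1-C\delta)\,k!f/T(n,k)$. This measure has mass $1-O(\delta)$, which gives the total variation bound. ∎

## D Explicit formulas

Jensen's inequality gives, for $i=2,3$,

$$\mathbb E_{\mu_i}(H_i-H_1)\le\log(\mathcal Z_1/\mathcal Z_i)\le\mathbb E_{\mu_1}(H_i-H_1).\tag{D.1}$$

*Proof of Theorem 3.2.* Since $\nu$ has total mass zero,

$$H_2-H_1=\frac12\iint\beta(st)\,d\nu(s)\,d\nu(t)=\frac12\iint r(st)\,d\nu(s)\,d\nu(t).$$

By Lemma A.1, $|\partial_u^2\partial_v^2\,r(uv)|\le C(uv)^{-5/2}$. Applying (A.4) in each variable gives

$$|H_2-H_1|\le C\Big(\int u^{-5/2}G(u)\,du\Big)^2\le\frac{C\Psi^2}{n_{\min}}.$$

By (D.1) and Lemma A.3(b), $\log(\mathcal Z_1/\mathcal Z_2)=O(1/\ell)=O(k/n)$.

If $k<K\ell^2\log n$, then $n<2K\ell^3\log n$, so this error is $O((\log n/n)^{1/3})$. Otherwise, Lemma A.3(c) improves it to $O(1/n)$. The result follows from (A.7), (A.9) and Theorem 3.1. ∎

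*Proof of Theorem 3.3.* Part (ii) follows from Lemma A.3(c), (A.7) and (A.9).

For (i), write

$$H_3-H_1=\int h\,d\nu+\frac12\sum_b\int[r(sn_b)+r(sn_b^*)]\,d\nu(s).$$

By (A.3), (A.4) and Lemma A.1, this is $O(k(1+\Psi)/n_{\min})$. Hence (D.1) and Lemma A.3(b) give $\log(\mathcal Z_1/\mathcal Z_3)=O(k^2/n)$.

Now expand $W(\mathbf n^*)$ by (A.2) and (A.3), using $r(n_a^*n_b^*)=\kappa k/n+O(k^2/n^2)$. With $\Sigma=\sum_{\mathbf n\in\mathcal N_k}\prod_an_a^{k/2}$, we get

$$T(n,k)=\sqrt{2\pi n}\;8^{-k/2}\Big(\frac\pi2\Big)^{k(k-1)/4}\,\Sigma\;\exp\Big(\frac{\kappa k^3}{2n}+O\Big(\frac{k^2}n\Big)\Big).$$

Put $\alpha=k/2$, $N=k(\alpha+1)$ and $\lambda=N/n$. By (A.9), it remains to show that

$$\Sigma=\Gamma(\alpha+1)^k\,\frac{n^{N-1}}{\Gamma(N)}\,(1+O(\lambda)).\tag{D.2}$$

This is exact for $k=1$, so let $k\ge2$. For $\zeta=\lambda+it$ with $|t|\le\pi$, Poisson summation gives

$$\frac1{\Gamma(\alpha+1)}\sum_{s\ge1}s^\alpha e^{-s\zeta}=\sum_{j\in\mathbb Z}(\zeta+2\pi ij)^{-\alpha-1}=\zeta^{-\alpha-1}+R(t),\qquad|R(t)|\le C\pi^{-\alpha}.$$

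Since $\lambda\le1$ and $\alpha\ge1$, the $k$th power of this expression differs from $\zeta^{-N}$ by at most $Ck\pi^{-\alpha}\lambda^{2-N}$. The integral of $|\zeta|^{-N}$ over $|t|>\pi$ satisfies the same bound. Fourier inversion therefore gives

$$\frac\Sigma{\Gamma(\alpha+1)^k}=\frac1{2\pi}\int_{\mathbb R}e^{n\zeta}\zeta^{-N}dt+O\big(e^Nk\pi^{-\alpha}\lambda^{2-N}\big).$$

The main term equals $n^{N-1}/\Gamma(N)\ge ce^N\lambda^{1-N}/\sqrt N$. As $k\sqrt N\pi^{-\alpha}$ is bounded, (D.2) follows. ∎

## E More communities than vertices

*Proof of Theorem 3.4.* Let $\iota(\mathbf a)=\sup_{k,\boldsymbol\pi,P}\mathbb P_{\boldsymbol\pi,P}(\mathbf a)$. Taking $n$ equally likely communities and $P=\mathbf a$ gives likelihood at least $n^{-n}$, and the models are nested. It therefore suffices to show that

$$\mathbb E[n^n\iota(\mathbf A)]\le1+Ce^{-cn}$$

for a uniformly random network $\mathbf A$.

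Draw a network on $N$ vertices from any SBM or graphon, and then sample $n$ of its vertices with replacement. The vertices are distinct with probability at least $1-n^2/N$. Letting $N\to\infty$ shows that the supremum may be restricted to matrices $P$ with entries in $\{0,1\}$, and that graphons do not increase it.

So let $\Omega$ be a finite set of labels with a probability measure $p$ and such a matrix $P$. We must bound $p^{\otimes n}(\mathcal X)$, where

$$\mathcal X=\{x\in\Omega^n:P(x_i,x_j)=a_{ij}\text{ for all }i\ne j\}.$$

We will use the inequality $m^{-m}\le n^{-n}(en)^{n-m}$ for $1\le m\le n$.

*Step 1: a second moment bound.* Let $S=[s]$ with $s=\lceil6\log_2n\rceil$, and let $m=n-s$. Group the vertices outside $S$ by their neighbourhoods in $S$, and let $m_1,\dots,m_g$ be the group sizes. Given $x_S$, different groups must take values in disjoint subsets of $\Omega$. Hence

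$$\iota(\mathbf a)\le\prod_t(m_t/m)^{m_t}\le m^{-m}n^{2(m-g)}.$$

In $\mathbf A$, each successive vertex repeats an earlier neighbourhood with conditional probability at most $n2^{-s}\le n^{-5}$. Thus $\mathbb E\,n^{4(m-g)}\le(1+1/n)^n$, and

$$\mathbb E[(n^n\iota(\mathbf A))^2]\le e^{C\log^2n}.\tag{E.1}$$

*Step 2: rigid networks.* Fix a small absolute constant $\eta>0$. Call $\mathbf a$ rigid if any two of its rows differ in at least $n/3$ positions and, for all permutations $\sigma,\sigma'$ of $[n]$,

$$\#\{(i,j):a_{ij}\ne a_{\sigma i,\sigma'j}\}\ge\frac n2\,\#\{i:\sigma i\ne i\}-\eta n^2.\tag{E.2}$$

For $\mathbf A$, the row condition fails with probability at most $Ce^{-cn}$. The left side of (E.2) has mean at least $\frac{n-3}2\#\{i:\sigma i\ne i\}$, and changing one edge changes it by at most $4$. The bounded differences inequality and a union bound over the $n!^2$ pairs of permutations show that $\mathbf A$ is rigid with probability at least $1-Ce^{-cn}$.

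By (E.1) and the Cauchy–Schwarz inequality, it remains to prove that $p^{\otimes n}(\mathcal X)\le(1+Ce^{-cn})n^{-n}$ for rigid $\mathbf a$.

*Step 3: discarding atypical points of $\mathcal X$.* Choosing columns at random shows that there is a set $S$ of size $O(\log n)$ on which the rows of $\mathbf a$ are pairwise distinct. Put $m=n-|S|$. Given $x_S$, the sets

$$V_j=\{y\in\Omega:P(y,x_i)=a_{ji}\text{ for all }i\in S\},\qquad j\notin S,$$

are disjoint. Define $f:\Omega\to[n]$ by $f=j$ on $V_j$ and $f=1$ elsewhere. Say that $y$ *fits* $i$ if

$$p\{y':P(y,y')\ne a_{i,f(y')}\}\le\eta.$$

Let $U_j$ be the set of points of $V_j$ that fit $j$. All these objects depend only on $x_S$. Call $x\in\mathcal X$ *good* if $x_i$ fits $i$ for every $i\in[n]$ and

$$\sum_{j\notin S}|p(U_j)-1/m|\le\eta.\tag{E.3}$$

Suppose that $x_i$ does not fit $i$, and condition on $x_S$ and $x_i$. Each of the remaining $m'\ge m-1$ coordinates $x_j$ must lie in $V_j\cap\{y:P(x_i,y)=a_{ij}\}$. These sets are disjoint and have total mass below $1-\eta$. By the arithmetic–geometric mean inequality, the conditional probability of $\mathcal X$ is at most $((1-\eta)/m')^{m'}$.

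Suppose instead that every coordinate fits but (E.3) fails. Given $x_S$, this has probability at most $\prod_jp(U_j)$. By Pinsker's inequality, this product is at most $m^{-m}e^{-\eta^2m/2}$.

Since $n-m=O(\log n)$, the points of $\mathcal X$ that are not good have total probability at most $Ce^{-cn}n^{-n}$.

*Step 4: good points are consistent.* Let $x$ be good. By (E.3), the law of $f$ under $p$ is within $O(\eta)$ of uniform in total variation. Also $p(\bigcup_jU_j)\ge1-\eta$, so $P(y,y')=a_{f(y),f(y')}$ outside a set of $p\otimes p$-measure $2\eta$.

Let $x'$ be another good point, with map $f'$. By modifying each coordinate with probability $O(\eta)$, we can turn the law of $(f,f')$ into a law with uniform marginals. By Birkhoff's theorem, this is the law of $(I,\sigma I)$, where $I$ is uniform on $[n]$ and $\sigma$ is an independent random permutation.

Let $(I',\sigma')$ be an independent copy of $(I,\sigma)$. Both $f$ and $f'$ reproduce $P$ up to an error $2\eta$, so $a_{II'}\ne a_{\sigma I,\sigma'I'}$ with probability $O(\eta)$. Averaging (E.2) gives $\mathbb P(\sigma I\ne I)=O(\eta)$. Therefore $p(f\ne f')=O(\eta)$.

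Now suppose that $x_i=x'_j$. This label fits $i$ with respect to $f$ and fits $j$ with respect to $f'$. Hence rows $i$ and $j$ of $\mathbf a$ differ in $O(\eta n)$ positions. The implied constants do not depend on $\eta$, so for small $\eta$ rigidity forces $i=j$.

The sets $\Omega_i=\{x_i:x\text{ is good}\}$ are thus disjoint. The good points have total probability at most $\prod_ip(\Omega_i)\le n^{-n}$, which completes the proof. ∎

## F Proofs of the applications

*Proof of Proposition 5.1.* Refining a partition enlarges the conditional model. So $\mathcal C^A(\mathbf z,k)$ is maximized by an assignment with no empty community. For such an assignment,

$$\log\mathcal C^A(\mathbf z,k)=\frac12\sum_{a,b}\beta(n_an_b)+\frac12\sum_a\log n_a+O(k).$$

By (A.5) and $\Psi\ge0$, both sums are largest at $\mathbf n^*$. Comparing with (A.2) gives

$$\max_{\mathbf z}\log\mathcal C^A(\mathbf z,k)=\log W(\mathbf n^*)+\frac{k-1}2\log\ell+O(k).$$

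For all $s\ge0$, the quantity $s^se^{-s}/s!$ is within constant factors of $[x^s](1-x)^{-1/2}$. Hence

$$\mathcal C^z(n,k)=e^{O(k)}\sqrt n\;[x^n](1-x)^{-k/2}=e^{O(k)}\ell^{(k-1)/2}.$$

Finally, (A.7), (A.9) and Lemma A.3(a) give
$$\log\mathcal C_{\rm NMCL}(n,k)=\log W(\mathbf n^*)+(k-1)\log\Delta+O(k).$$
The required maximum is therefore $(k-1)\log(\ell/\Delta)+O(k)$, and $\ell/\Delta=\min\{\ell,\sqrt k\}$. ∎

*Proof of Proposition 5.2.* We use the notation of Appendix C. Let $\mathcal T$ be the set of networks in which $Y_{ij}\le n/6$ for all $i\ne j$ and every degree is within $\tau$ of $(n-1)/2$. By Hoeffding's inequality, $\mathbb P(\mathbf A\in\mathcal T)\to1$.

If $k<n$, some two vertices share a community, so (C.1) gives $\mathbb Q_k(\mathcal T)\le Ce^{-ck}$. For each fixed $k$, the concentration of the degrees and (C.2) with $U=(n-1)/2$ give $\mathbb Q_k(\mathcal T)\to0$. By Theorem 3.1 and (A.9), both statements also hold for ${\rm NML}_k(\mathcal T)$.

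Since $\mathbf A$ is uniformly distributed, Markov's inequality and dominated convergence give

$$\mathbb P\Big(\mathbf A\in\mathcal T,\ \max_{k<n}{\rm NML}_k(\mathbf A)\ge\tfrac12\,2^{-\binom n2}\Big)\le2\sum_{k<n}{\rm NML}_k(\mathcal T)\longrightarrow0.$$

On the other hand, Theorem 3.4 shows that every network satisfies

$${\rm NML}_n(\mathbf a)\ge\frac{n^{-n}}{\mathcal C_{\rm NML}(n,n)}=(1-o(1))\,2^{-\binom n2}.$$

Hence $k=n$ is the unique maximizer with probability tending to one. ∎
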